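# Hypotour and knapsack multistar bounds for the Capacitated Vehicle Routing Problem in pseudo-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Salazar-González (2015) showed how to compute, in pseudo-polynomial time, a lower bound for the Capacitated Vehicle Routing Problem that accounts for all *knapsack large multistar* (KLM) inequalities. We strengthen this result in two ways. First, for symmetric costs, we give a randomised pseudo-polynomial algorithm whose bound also accounts for the *hypotour* inequalities certified by a single route, and for a larger family of fixed order and polynomially bounded coefficients. On certain non-metric instances with $n$ customers, the new bound is $\Omega(n)$ times the old one, even if rounded capacity inequalities and ng-routes are added to the latter. Second, for arbitrary costs, the KLM inequalities with integer coefficients at most $M$ can be accounted for deterministically, in time polynomial in $M$ and the input length. Both algorithms build a linear program that depends on the costs. Hardness results show that the first result does not extend to directed hypotour inequalities, and that $M$ cannot be replaced by $\log M$ in the second.

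*Keywords:* Vehicle routing; Cutting planes; Integer programming

## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), customers with known demands must be served at minimum cost by routes that start and end at a depot. Every customer lies on exactly one route, and no route may exceed the vehicle capacity. The problem is strongly NP-hard, so it is natural to ask how strong a lower bound can be obtained in pseudo-polynomial time.

Letchford and Salazar-González (2006) showed that the set partitioning relaxation with elementary routes implies two kinds of inequalities: *knapsack large multistar* (KLM) inequalities and inequalities of *hypotour* type. That relaxation is strongly NP-hard to solve. Their 2015 paper, which we call LS15, recovered the first kind in pseudo-polynomial time, by means of a flow formulation called MCF2K. We are not aware of a corresponding result for the second kind.

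Say that a lower bound on the CVRP optimum *matches* a system of inequalities if it is at least the optimum of the linear program (LP) that contains all of them. We make three contributions.

First, for symmetric costs, we match MCF2K together with three classical families of hypotour inequalities, in randomised pseudo-polynomial time (Theorem 1). The theorem also covers the inequalities that describe the set partitioning relaxation, provided that their *order* (Subsection 4.1) is fixed and their coefficients are polynomially bounded integers. Other pseudo-polynomial relaxations can be included as well.

Second, we show that the gain can be a factor of $\Omega(n)$ on non-metric instances, even over MCF2K combined with rounded capacity inequalities and ng-routes (Proposition 3).

Third, for arbitrary costs, we match all KLM inequalities with integer coefficients at most $M$ in deterministic time polynomial in $M$ and the input length (Theorem 2). The dependence on the capacity is thus polylogarithmic instead of polynomial.

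Both algorithms rest on one tool (Proposition 1), which turns a pricing routine for small integer weights into a cutting-plane routine with no loss of accuracy. Unlike MCF2K, the resulting LPs depend on the costs. The results are theoretical, and we report no experiments.

Section 2 reviews earlier work and Section 3 develops the tool. Sections 4 and 5 contain the two theorems, and Section 6 concludes.

We use the following notation. The node set is $V=\{0\}\cup V_c$, where $0$ is the depot and $V_c=\{1,\dots,n\}$. The capacity $Q$ and the demands $q_i\le Q$ are positive integers, the costs $c$ are non-negative integers, and the fleet is unlimited. In the directed model, $x_{ij}$ indicates the use of arc $(i,j)$. For symmetric costs we use the edge set $E$ of the complete graph, with $x_{\{i,j\}}=x_{ij}+x_{ji}$. The symbols $\delta(S)$, $\delta^+(S)$ and $\delta^-(S)$ denote cuts, and $E(S)$ is the set of edges inside $S$. We write $x(F)=\sum_{e\in F}x_e$, and similarly for other vectors. A *route* is elementary and has demand at most $Q$. Its edge incidence vector is $\chi^r$, which has an entry 2 if $r$ serves a single customer.

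## 2. Literature review

### 2.1. Flow formulations and KLM inequalities

Let $\mathrm{KP}=\operatorname{conv}\{y\in\{0,1\}^n: q\cdot y\le Q\}$, and let $\alpha\cdot y\le\beta$ be valid for KP, with $\alpha\ge0$ and $\beta>0$. The KLM inequalities of Letchford, Eglese and Lysgaard (2002) are

$$\beta\,x(\delta^+(S))\ \ge\ \alpha(S)+\sum_{i\in S}\sum_{j\in V_c\setminus S}\alpha_j(x_{ij}+x_{ji})\qquad(S\subseteq V_c).\tag{1}$$

They include the *subtour elimination* (SE) inequalities, whose undirected form is $x(\delta(S))\ge2$. They do not in general imply the *rounded capacity* (RC) inequalities $x(\delta(S))\ge2\lceil q(S)/Q\rceil$.

Formulation MCF2b of LS15 contains the degree equations and, for each customer $\ell$, two non-negative unit flows: $f^\ell$ from $0$ to $\ell$, and $g^\ell$ from $\ell$ to $0$. No flow enters its source or leaves its sink. The flows satisfy $f^\ell+g^\ell\le x$, and $f^\ell(\delta^+(i))=g^i(\delta^-(\ell))$ for distinct customers $i,\ell$. For an arc $(i,j)$, define $y^{ij}\in\mathbb R^n$ by

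$$y^{ij}_\ell=x_{ij}\ \text{ if }\ell\in\{i,j\},\qquad y^{ij}_\ell=f^\ell_{ij}+g^\ell_{ij}\ \text{ otherwise}.$$

The last constraints of MCF2b are $q\cdot y^{ij}\le Qx_{ij}$. Formulation MCF2K strengthens them to

$$y^{ij}\in x_{ij}\,\mathrm{KP}.\tag{2}$$

We impose (2) on all arcs, including those at the depot. Theorems 3 and 4 of LS15 state that the relaxation of MCF2K satisfies (1) and can be solved in pseudo-polynomial time.

### 2.2. Set partitioning relaxations

The set partitioning (SP) relaxation consists of the points $x=\sum_r z_r\chi^r$, where $z\ge0$ and the routes through each customer have total weight 1. It becomes solvable in pseudo-polynomial time if routes may repeat customers. One may still forbid cycles of length at most a constant $\kappa$ (Irnich & Villeneuve, 2006). One may also use *ng-routes* with sets $N_i$ of bounded size (Baldacci, Mingozzi & Roberti, 2011). These may revisit a customer $v$ only after passing through a customer $i$ with $v\notin N_i$.

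The closest successor of LS15 is Letchford and Salazar-González (2019), which studies further pseudo-polynomial relaxations based on column generation.

### 2.3. Hypotour inequalities

Hypotour inequalities for the symmetric CVRP go back to Augerat (1995). Lysgaard, Letchford and Eglese (2004) separate them heuristically. We consider three families, in each of which the condition on the edge set $F$ concerns a single route.

- If every route through a customer $t$ meets $F$, we have
$$x(F)\ge1.\tag{3}$$
- If every route through an edge $e\notin F$ meets $F$, we have
$$x(F)\ge x_e.\tag{4}$$
- Let $\emptyset\ne W\subset V_c$, and let $e_1,e_2\in\delta(W)$ have distinct customers $v_1,v_2$ as their ends outside $W$. Consider the pairs of paths in $V\setminus W$, from the depot to $v_1$ and to $v_2$, that share only the depot and have total demand at most $Q-q(W)$. If $F\subseteq E(V\setminus W)$ meets every such pair, we have the *2-edges extended hypotour* (2EH) inequality
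$$x(\delta(W))+2x(F)\ge2x_{e_1}+2x_{e_2}.\tag{5}$$

### 2.4. Algorithmic ideas

We borrow four ideas. Carr, Fleischer, Leung and Phillips (2000) ran the ellipsoid method with a routine that either cuts off a point or accepts it. Carr and Vempala (2002) ran it with approximate pricing, which gives approximate guarantees. Könemann and Toth (2020) used congruences modulo small primes to find solutions outside a given subspace. Björklund, Husfeldt and Taslaman (2012) and Wahlström (2013) found cycles through specified elements by cancellation in characteristic two. What we add is a way of obtaining exact guarantees from inexact pricing, and its application to the CVRP.

## 3. Exact cuts from small weights

### 3.1. Cut routines

A *cut routine of size* $\varphi$ receives a rational point in $\mathbb R^d$. It either *accepts* the point, or returns an inequality of encoding length at most $\varphi$ that the point violates. The accepted points need not form a convex set. The next two lemmas are standard in substance.

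**Lemma 1.** *Given a cut routine of size $\varphi$, one can find either an accepted point or an infeasible system of returned inequalities, in oracle time polynomial in $d$ and $\varphi$.*

**Proof.** Grötschel, Lovász and Schrijver (1988, Chapter 6) give an oracle-polynomial algorithm that decides whether a polyhedron of facet complexity at most $\varphi$, given by a separation oracle, is empty. Run it with the cut routine, and stop if a point is accepted. If none is, the answers are legitimate for the empty polyhedron, so the algorithm reports "empty". They are equally legitimate for the polyhedron defined by the returned inequalities. That polyhedron is therefore empty. □

**Lemma 2.** *Let $P\subseteq[0,2]^d$ be a non-empty polytope of facet complexity at most $\varphi$, and let $c\in\mathbb Z^d_+$. Suppose that a cut routine of size $\varphi$ accepts only points of $P$. Then one can find, in oracle-polynomial time, a list of returned inequalities such that*

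$$\min\{c\cdot x: x\in[0,2]^d \text{ satisfies the list}\}\ \ge\ \min\{c\cdot x: x\in P\}.$$

**Proof.** We maintain a list and numbers $\gamma^-<\gamma^+$ such that the left-hand side exceeds $\gamma^-$ and the right-hand side is at most $\gamma^+$. Start with the empty list, $\gamma^-=-1$ and $\gamma^+=2\|c\|_1$.

Let $\gamma$ be the midpoint. Apply Lemma 1 to the routine that first checks the box and $c\cdot x\le\gamma$, and then calls the given routine. If a point is accepted, set $\gamma^+=\gamma$. Otherwise add the inequalities returned by the given routine to the list, and set $\gamma^-=\gamma$.

Both minima, when finite, have denominators at most some $\Gamma=2^{\mathrm{poly}(d,\varphi)}$. The claim therefore holds once $\gamma^+-\gamma^-<\Gamma^{-2}$. □

### 3.2. The separation procedure

Let $\mathcal Y\subseteq\{0,1,2\}^d$ and $J\subseteq\{1,\dots,d\}$. Let $\mathcal Y^+$ consist of $\mathcal Y$ and the unit vectors indexed by $J$. Call $w\in\mathbb R^d$ *valid* if $w\cdot y\ge0$ for all $y\in\mathcal Y^+$. A *two-weight oracle* for $\mathcal Y$ receives $a,b\in\mathbb Z^d$. For each pair in $\{(a\cdot y,b\cdot y):y\in\mathcal Y\}$, it returns one $y$ that attains the pair.

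**Proposition 1.** *Given $\xi\in\mathbb Q^d$ and a positive integer $M$, one can do one of the following:*

*(i) find a valid integer vector $w$ with $w\cdot\xi<0$, whose encoding length is polynomial in $d$ and $\log M$;*

*(ii) conclude correctly that no valid integer vector $w$ with $\|w\|_\infty\le M$ has $w\cdot\xi<0$.*

*The time and the number of oracle calls are polynomial in $d$, $M$ and the encoding length of $\xi$. The oracle is called only on vectors with entries polynomially bounded in $d$ and $M$.*

**Proof.** Let $\mathcal F$ be the set of valid integer vectors $w$ with $\|w\|_\infty\le M$ and $w\cdot\xi<0$. Let $1/\theta$ be a common denominator of the entries of $\xi$, so that $w\cdot\xi\le-\theta$ on $\mathcal F$.

We maintain a subspace $L\supseteq\mathcal F$, defined by equations $w\cdot y=0$ with $y\in\mathcal Y^+$. Initially $L=\mathbb R^d$. By Cramer's rule, we can compute an integer basis $b^1,\dots,b^m$ of $L$ with entries at most $\Delta=(2d)^d$ in absolute value. Each round considers the system

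$$w\in L,\qquad \|w\|_\infty\le(d+1)M,\qquad w\cdot\xi\le-\theta,\tag{6}$$

$$w\cdot y\ge1\qquad(y\in\mathcal Y^+\setminus L^\perp).\tag{7}$$

*Step 1: a cut routine for (6)–(7).* Given $w$, check directly (6) and the constraints (7) for unit vectors. If they hold, put $a=\lfloor 8dw\rfloor$. Then

$$8d\,w\cdot y-2d\ \le\ a\cdot y\ \le\ 8d\,w\cdot y\qquad(y\in\mathcal Y).\tag{8}$$

A vector $y\in\mathcal Y$ lies outside $L^\perp$ exactly when $b^i\cdot y\ne0$ for some $i$. Since $|b^i\cdot y|\le2d\Delta$, this happens exactly when $b^i\cdot y\not\equiv0\pmod p$ for some $i$ and some $p$ among the first $\lfloor\log_2(2d\Delta)\rfloor+1$ primes. These primes are polynomially bounded in $d$.

Call the oracle with $a$ and $b^i\bmod p$, for all such $i$ and $p$. This tells us whether some $y\in\mathcal Y\setminus L^\perp$ has $a\cdot y<6d$. If so, then $w\cdot y<1$ by (8), and we return that constraint. If not, we accept $w$. By (8), an accepted point satisfies (6) and

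$$w\cdot y\ge\tfrac12\qquad(y\in\mathcal Y^+\setminus L^\perp).\tag{9}$$

Apply Lemma 1 to this routine.

*Step 2: a point $w$ is accepted.* Write $w=\sum_i\lambda_ib^i$ and put $K=4d^2\Delta$. Round each $\lambda_i$ to a multiple of $1/K$, downwards if $b^i\cdot\xi\ge0$ and upwards otherwise. The resulting $w'\in L$ has $w'\cdot\xi\le w\cdot\xi<0$.

For $y\in\mathcal Y^+$ we have $|(w'-w)\cdot y|\le d\cdot2d\Delta/K=\frac12$. Hence $w'\cdot y\ge0$ when $y\notin L^\perp$, by (9), and $w'\cdot y=0$ when $y\in L^\perp$. So $Kw'$ is a valid integer vector. Its entries are at most $K((d+1)M+1)$ in absolute value, and we have outcome (i).

*Step 3: an infeasible system is found.* Keep all of (6), and discard constraints of type (7) one at a time while the system remains infeasible. By Helly's theorem, the remaining constraints correspond to vectors $y^1,\dots,y^s$ with $s\le d+1$. Define

$$R=\{w\in L:\ \|w\|_\infty\le M,\ \ w\cdot\xi\le-\theta,\ \ w\cdot y^i\ge0\ \ (i=1,\dots,s)\}.$$

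This polytope contains $\mathcal F$. If it is empty, we have outcome (ii). Otherwise (6) is feasible, so $s\ge1$.

For each $i$, find a maximiser $w^i$ of $w\cdot y^i$ over $R$. If all the maxima were at least 1, then $w^1+\dots+w^s$ would satisfy the infeasible system. So some maximum, say the $i$-th, is less than 1. For every $w\in\mathcal F$, the number $w\cdot y^i$ is then an integer in $[0,1)$, and so it is zero.

Add the equation $w\cdot y^i=0$ to $L$ and start a new round. The dimension of $L$ drops, because $y^i\notin L^\perp$. There are thus at most $d+1$ rounds. □

The vector returned in outcome (i) need not belong to $\mathcal F$. This freedom is why we never have to solve the separation problem for the small inequalities themselves.

## 4. Stronger bounds in pseudo-polynomial time

Costs are symmetric in this section, except in Subsection 4.5.

### 4.1. Route inequalities

Let $T\subseteq V_c$, $w\in\mathbb Z^E$ and $\alpha\in\mathbb Z^T$ satisfy $w\cdot\chi^r\ge\alpha(T\cap r)$ for every route $r$. Summing over the routes of a solution gives the *route inequality*

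$$w\cdot x\ge\alpha(T).\tag{10}$$

Its *order* is $|T|$ plus the number of negative entries of $w$. Its *height* is the largest absolute value of an entry of $w$ or $\alpha$.

By Farkas' lemma, the route inequalities of all orders and heights describe the SP relaxation with elementary routes. Inequalities (3) and (4) are route inequalities of order 1 and height 1.

### 4.2. An oracle for routes

For use with (5), we work in an arbitrary simple graph $G$ with a depot and positive integer demands, and we consider only routes in $G$. Fix a constant $k$, a set $T$ of customers and a set $E^-$ of edges, with $|T|+|E^-|\le k$. Give each route the vector $(\chi^r,\mathbf 1_{T\cap r})$, indexed by the edges of $G$ and by $T$. Call a vector $w$ on these indices *route-valid* if it is non-negative on the edges outside $E^-$ and has a non-negative product with every route vector.

A two-weight oracle for the routes themselves would detect Hamiltonian cycles. We therefore use a larger family with the same valid vectors.

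**Proposition 2.** *There is a family $\mathcal Y$ with the following properties.*

*(a) When $J$ is the set of edges outside $E^-$, the valid vectors are exactly the route-valid ones.*

*(b) There is a randomised two-weight oracle for $\mathcal Y$ with error probability at most $2^{-\rho}$. Its running time is polynomial in $\rho$, the size of $G$, the total demand, $\|a\|_\infty$ and $\|b\|_\infty$.*

**Proof.** Call an edge *inner* if it joins two customers. For each set $U$ of at most $k$ inner edges, obtain $G_U$ from $G$ by deleting the nodes of $T$ not covered by $U$ and the inner edges of $E^-\setminus U$. Consider the pairs $(r,D)$ such that:

- $r$ is a route in $G_U$ that contains $U$;
- $D$ is a matching in $G_U$ on customers not served by $r$;
- the customers of $r$ and $D$ have total demand at most $Q$.

Let $\mathcal Y$ consist of the vectors $(\chi^r+2\chi^D,\mathbf 1_{T\cap r})$, over all $U$ and all such pairs, together with the vectors of the single-customer routes.

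(a) Every route vector lies in $\mathcal Y$. Indeed, for a route with at least two customers, take $D=\emptyset$. Let $U$ consist of the inner edges of the route that lie in $E^-$, and one inner edge of the route at each of its nodes in $T$. So valid vectors are route-valid.

Conversely, $D$ never contains an edge of $E^-$, because the inner edges of $E^-$ in $G_U$ lie on $r$. So route-valid vectors are valid.

(b) The single-customer routes can be listed, and there are polynomially many sets $U$. Fix $U$. The set $T\cap r$ is then the set of nodes of $T$ covered by $U$, so it contributes constants to both weights.

Define a matrix $B$ on the nodes of $G_U$, with entries that are Laurent polynomials over a field of characteristic two. Put $B_{00}=0$, put $B_{ii}=1$ for customers, and put $B_{ij}=0$ for non-adjacent nodes. For both orientations of each edge $e=\{i,j\}$, put

$$B_{ij}=\zeta_{ij}\,\lambda^{q_j}\sigma^{a_e}\tau^{b_e}\,\mu_e .$$

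Here $q_0=0$, and $\mu_e=1$ for $e\notin U$. The other symbols $\zeta_{ij},\lambda,\sigma,\tau,\mu_e$ are indeterminates. We identify $\zeta_{ij}$ with $\zeta_{ji}$ for inner edges, but keep $\zeta_{0j}$ and $\zeta_{j0}$ distinct.

Expand $\det B$ over permutations. Suppose that a permutation has a cycle of length at least three that avoids the depot. Among such cycles, reverse the one containing the smallest node. This is an involution without fixed points that preserves the term, so all these terms cancel.

Each remaining term consists of an oriented cycle $r$ through the depot, transpositions forming a matching $D$, and fixed points. Its $\zeta$-monomial determines $D$ and the oriented cycle, so no further cancellation occurs. The exponent of $\mu_e$ is 1 exactly when $e\in U$ lies on $r$. The exponent of $\lambda$ is the total demand of $r$ and $D$.

Consequently, the coefficient of

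$$\lambda^{h}\sigma^{A}\tau^{A'}\prod_{e\in U}\mu_e\qquad(h\le Q)$$

is a non-zero polynomial in $\zeta$ exactly when some pair $(r,D)$ has demand $h$ and edge weights $A$ and $A'$. This polynomial has degree at most the number of nodes.

Substitute random elements of a field with $2^{\rho'}$ elements for the $\zeta$ variables. The determinant is then a Laurent polynomial in at most $k+3$ variables, with polynomially bounded degrees. A division-free algorithm computes it in polynomial time (Berkowitz, 1984). By the Schwartz–Zippel lemma, a given non-zero coefficient vanishes with probability at most the number of nodes divided by $2^{\rho'}$.

To find a pair that attains given values, delete edges one at a time, keeping each deletion that leaves the coefficient non-zero. The remaining edges are exactly those of one pair, and $r$ is their component at the depot. Only polynomially many tests are made, so a polynomially bounded $\rho'$ gives the stated error probability. □

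### 4.3. The main result

Call a rational polytope $P_0\subseteq\mathbb R_+^E$ *admissible* if:

- it contains all CVRP solutions and satisfies the degree equations and SE inequalities;
- its facet complexity and the running time of a separation algorithm for it are pseudo-polynomial.

The image in $\mathbb R^E$ of the relaxation of MCF2K is admissible, by Theorem 4 of LS15 and the equivalence of optimisation and separation. It remains so when intersected with any other LP relaxation that can be optimised in pseudo-polynomial time and has pseudo-polynomial facet complexity.

**Theorem 1.** *Fix $k\ge1$. Take a symmetric CVRP instance with optimum $\mathrm{OPT}$, an admissible polytope $P_0$ and a positive integer $M$. Let $P$ be the set of points of $P_0$ that satisfy all 2EH inequalities (5) and all route inequalities of order at most $k$ and height at most $M$.*

*There is a randomised algorithm, with running time polynomial in the input length, $Q$ and $M$, that outputs a list of inequalities. With probability at least $1-2^{-n}$, they are valid for the CVRP and*

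$$\min\{c\cdot x:x\in P\}\ \le\ \min\{c\cdot x: x\in[0,2]^E\text{ satisfies the list}\}\ \le\ \mathrm{OPT}.$$

**Proof.** Assume for now that the oracle of Proposition 2 makes no errors. By Lemma 2, it suffices to give a cut routine of pseudo-polynomial size that returns only inequalities valid for the CVRP and accepts only points of $P$. Given $\bar x$, the routine first separates it from $P_0$. If $\bar x\in P_0$, it makes two further checks.

*Route inequalities.* For each $T$ and $E^-$ with $|T|+|E^-|\le k$, apply Propositions 1 and 2 to the complete graph, with $\xi=(\bar x,\mathbf 1)$. Outcome (i) gives a violated route inequality, which we return. If all calls have outcome (ii), then $\bar x$ satisfies every route inequality of order at most $k$ and height at most $M$.

*2EH inequalities.* For $W$, $e_1$ and $e_2$ as in (5), put

$$\pi(x)=x_{e_1}+x_{e_2}-\tfrac12x(\delta(W)),$$

so that (5) reads $x(F)\ge\pi(x)$. It can be violated only if $\pi(\bar x)>0$.

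The degree equations and SE inequalities give $\bar x_{e_1},\bar x_{e_2}\le1$. So $\pi(\bar x)>0$ implies $\bar x(\delta(W))<4$. A minimum cut with respect to $\bar x$ has value 2, and the cuts of value less than twice the minimum can be listed in polynomial time (Nagamochi, Nishimura & Ibaraki, 1997). We can thus list all triples $(W,e_1,e_2)$ with $\pi(\bar x)>0$.

For each triple, take the complete graph on $V\setminus W$. Add a customer $\omega$ of demand $q(W)$, adjacent only to $v_1$ and $v_2$. Apply Propositions 1 and 2 to this graph, with $T=\{\omega\}$, $E^-=\emptyset$ and height 1. Let $\xi$ agree with $\bar x$ on $E(V\setminus W)$, and let it equal $\pi(\bar x)$ on the three coordinates that belong to $\omega$ and its two edges.

Suppose that (5) is violated for some $F$. The vector with entries 1 on $F$, $-1$ on $\omega$ and 0 elsewhere is route-valid and has a negative product with $\xi$. So outcome (ii) certifies all 2EH inequalities for this triple.

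In outcome (i) we obtain a route-valid vector $w$. Let $-\eta$ be the sum of its entries on the three special coordinates. Then $\bar x$ violates

$$\sum_{e\in E(V\setminus W)}w_ex_e\ \ge\ \eta\,\pi(x).\tag{11}$$

The left-hand side is non-negative and $\pi(\bar x)>0$, so $\eta>0$.

We claim that every CVRP solution $x$ satisfies (11). The number $\pi(x)$ is an integer and is at most 1. If $\pi(x)\le0$, there is nothing to prove. If $\pi(x)=1$, then one route serves all of $W$ consecutively, entering and leaving by $e_1$ and $e_2$. Contracting $W$ gives a route through $\omega$, whose edges in $E(V\setminus W)$ have total weight at least $\eta$ by route-validity. This proves the claim, and we return (11).

If no inequality has been returned, then $\bar x\in P$ and the routine accepts it. By Proposition 1, the sizes of the returned inequalities are bounded independently of $\bar x$.

Finally, an error-free run makes polynomially many oracle calls. Choose $\rho$ so that their total error probability is at most $2^{-n}$, and abort any run that exceeds the time bound of an error-free one. □

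Taking $k=M=1$ gives the following strengthening of the result of LS15.

**Corollary 1.** *For symmetric costs, a bound that simultaneously matches MCF2K, all KLM inequalities and all hypotour inequalities (3)–(5) can be computed in randomised pseudo-polynomial time.*

### 4.4. Comparison with earlier relaxations

The next result shows that the gain can be large. Its costs do not satisfy the triangle inequality.

**Proposition 3.** *Let $N\ge16$ be a multiple of 8. There is a symmetric instance with $2N+9$ customers on which every bound matching (3) is at least $N^2$. On the same instance, one point $\bar x$ of cost at most $11N$ does all of the following:*

*(a) it lies in the image of the relaxation of MCF2K;*

*(b) it satisfies all RC inequalities;*

*(c) it lies in the SP relaxation based on ng-routes without cycles of length at most $N/8$, for any choice of ng-sets of size at most $N/8$.*

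**Proof.** Let $Q=30N$. There are $N$ *layers* $\{u_j,v_j\}$, in which $u_j$ has demand 1 and $v_j$ has demand 2. There is a customer $t$ of demand $27N+1$. There are also eight *helpers* $h_1,\dots,h_4,h'_1,\dots,h'_4$, each of demand $3N$.

The following edges cost 1: those from the depot to layer 1, within a layer, between consecutive layers, from layer $N$ to $t$, and at a helper. All other edges cost $N^2$ and form the set $F$.

A route through $t$ contains no helper. Once $F$ and the helpers are removed, each layer separates $t$ from the depot. A route through $t$ that avoided $F$ would therefore contain all layer nodes and have demand $Q+1$. Hence $x(F)\ge1$ is of type (3), which proves the first claim.

Put $\varepsilon=8/N$. Let $\bar x$ be the expected edge vector of the following weighted tours.

- With weight $1-\varepsilon$, a *long tour*. It consists of two disjoint paths from the depot to $t$, each using one node per layer. Each pair of consecutive layers is matched uniformly at random. Its demand is $Q+1$.
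- With weight $\varepsilon$, a *short route*. It visits an independent, uniformly random node of each layer in order, then $t$, and then returns to the depot.
- With weight $1/N$ each, the *helper routes* $0,h_l,u_j,v_j,h'_l,0$, for $l\le4$ and $j\le N$.

Every customer is covered with weight 1. Also $\bar x(F)=\varepsilon$ and $\bar x(E)=2N+14$, so the cost is at most $8N+2N+14\le11N$.

(a) Traverse every tour in both directions with half its weight. Let $f^\ell$ and $g^\ell$ be the weighted sums of the parts before and after $\ell$, over the tours through $\ell$. The tours are elementary, so all constraints that do not involve demands hold. It remains to check (2), which is immediate on arcs that no long tour uses.

Any other arc $(i,j)$ is used by long tours and short routes only, with weights in the ratio $2(1-\varepsilon):\varepsilon$. A short route omits $N$ layer nodes. So the vector $y^{ij}/x_{ij}\in[0,1]^n$ is zero on the helpers, and its entries on the layer nodes sum to

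$$2N-\frac{N\varepsilon}{2-\varepsilon}\ \le\ 2N-1.$$

It is therefore a convex combination of incidence vectors of sets that contain no helper and omit some layer node. Each such set has demand at most $Q$.

(b) The value $\bar x(\delta(S))$ is at least twice the weight of the tours that meet $S$. This settles the case $q(S)\le Q$.

The total demand is less than $2Q$, so in the remaining case we need $\bar x(\delta(S))\ge4$. Here $S$ contains $t$, and it contains either a helper or all layer nodes. It thus meets tours through $t$ of weight 1, and helper routes of weight at least 1.

(c) Choose a set $I$ of $N/4$ even indices $j\le7N/8$ with $u_j\notin N_t$. This is possible because $7N/16-1/2-N/8\ge N/4$.

Modify the long tour by choosing $j\in I$ uniformly and replacing $v_j$ with a second visit to $u_j$. The new walk has demand $Q$. Between its two visits to $u_j$ it passes through $t$ and traverses more than $N/8$ edges, so it is permitted. Modify the short route by choosing $v_j$ with probability $\frac12+\frac{1-\varepsilon}2$ for each $j\in I$.

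Let $j\in I$, and let $v$ lie in a neighbouring layer. That layer is not indexed by $I$. The first modification moves weight $(1-\varepsilon)/(2|I|)$ from $\{v_j,v\}$ to $\{u_j,v\}$. The second moves weight $\varepsilon(1-\varepsilon)/4$ back. These amounts are equal, because $\varepsilon|I|=2$. So $\bar x$ is unchanged. □

We have not tested this point against the new relaxations of Letchford and Salazar-González (2019). Since they can be included in $P_0$, Theorem 1 gives a bound at least as strong as theirs in any case.

### 4.5. The asymmetric case

Symmetry cannot simply be dropped from Theorem 1.

**Proposition 4.** *For asymmetric instances, it is strongly NP-hard to compute a bound that matches the directed version of (3).*

**Proof.** It is NP-complete to decide whether a digraph $H$ has a directed cycle through two given nodes $0$ and $t$ (Fortune, Hopcroft & Wyllie, 1980). Let $H$ have $\nu$ nodes. Take $0$ as the depot, and put $Q=3\nu$ and $q_t=2\nu+1$. Give every other node demand 1 and two private helpers of demand $\nu$. The arcs of $H$ and the arcs at helpers cost 0. The other arcs cost 1 and form the set $F$.

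If the cycle exists, it is a route. Each node off the cycle can be served between its two helpers, and the remaining helpers can be served alone. So the optimum is 0.

If the cycle does not exist, every route through $t$ meets $F$, because it contains no helper. The bound is then at least 1. □

## 5. KLM inequalities with small coefficients in polynomial time

We now return to the directed model with arbitrary costs. Say that (1) has *height* at most $M$ if $\alpha$ and $\beta$ are integral with entries at most $M$.

**Theorem 2.** *A bound that matches MCF2b together with all KLM inequalities of height at most $M$ can be computed deterministically, in time polynomial in $M$ and the input length.*

**Proof.** Let $\mathcal Y=\{(1,y):y\in\{0,1\}^n,\ q\cdot y\le Q\}$ and $J=\emptyset$. Dynamic programming gives a two-weight oracle. For each prefix of the customers and each pair of weights, store a subset of least demand that attains the pair. This takes time polynomial in $n$, $\log Q$, $\|a\|_\infty$ and $\|b\|_\infty$.

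Consider the cut routine in $(x,f,g)$-space that checks the constraints of MCF2b and then applies Proposition 1 to $\xi=(x_{ij},y^{ij})$ for every arc. In a CVRP solution this vector is zero or lies in $\mathcal Y$, so the returned inequalities are valid. An accepted point satisfies

$$\alpha\cdot y^{ij}\le\beta x_{ij}\tag{12}$$

for every arc and every integral valid inequality $\alpha\cdot y\le\beta$ of KP with entries at most $M$ in absolute value. By Lemma 2, we can match MCF2b together with these constraints.

It remains to derive (1) from (12), which we do as in LS15. Let $\alpha\ge0$, and put $\alpha_0=0$ and $\Phi_{ij}=\sum_\ell\alpha_\ell f^\ell_{ij}$. For a customer $j$ we have $f^j_{ij}=x_{ij}$, because $f^j\le x$ and both send one unit into $j$. For a customer $i$ we have $f^i_{ij}=0$. With (12), this gives

$$\alpha_jx_{ij}\le\Phi_{ij}\le(\beta-\alpha_i)x_{ij}.$$

Flow conservation then yields

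$$\alpha(S)=\Phi(\delta^-(S))-\Phi(\delta^+(S))\le\sum_{(j,i)\in\delta^-(S)}(\beta-\alpha_j)x_{ji}-\sum_{(i,j)\in\delta^+(S)}\alpha_jx_{ij}.$$

Since $x(\delta^-(S))=x(\delta^+(S))$, this is (1). □

With $M=n$, the algorithm runs in polynomial time. It then covers all KLM inequalities that come from cover, extended cover, sequentially lifted cover and $(1,k)$-configuration inequalities. By contrast, separation is NP-hard for both extended cover and $(1,k)$-configuration inequalities (Del Pia, Linderoth & Zhu, 2022).

The final result shows that $M$ cannot be replaced by $\log M$ in the running time, unless P = NP.

**Proposition 5.** *It is NP-hard to compute a bound that matches the degree equations together with the KLM inequalities of height at most $Q$.*

**Proof.** Take a Partition instance $p_1,\dots,p_N$ with sum $2A$ and $N\ge2$. Put $K_j=(2A+1)3^j$ and $Q=A+\sum_jK_j$. Layer $j$ consists of two customers, with demands $K_j$ and $K_j+p_j$. The total demand is $2Q$. The arcs from the depot to layer 1, from each layer to the next, and from layer $N$ to the depot cost 0. All other arcs cost 1.

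If a partition exists, two routes of cost 0 serve all customers.

Conversely, suppose that some set of customers has demand exactly $Q$. Reducing modulo $2A+1$ shows that the numbers $p_j$ it includes sum to $A$, so a partition exists. Thus, if there is no partition, $q\cdot y\le Q-1$ is valid for KP. Inequality (1) with $S=V_c$ then gives $x(\delta^+(V_c))\ge2Q/(Q-1)>2$. The arcs of cost 0 into the depot carry at most two units, so the bound is positive. □

## 6. Conclusion

For symmetric costs, the pseudo-polynomial guarantee for KLM inequalities extends, with randomisation, to the hypotour inequalities (3)–(5) and to route inequalities of fixed order and polynomially bounded height. For arbitrary costs, KLM inequalities of polynomially bounded height can be matched in polynomial time.

Three questions remain open. Can Theorem 1 be derandomised? Can its restriction on the height be removed? Is there a formulation of pseudo-polynomial size, independent of the costs, that implies all of (3)–(5)?
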